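# Tight Curvature-free Rates for Geodesically Convex Optimization with Bounded Implicit Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Shang, Cheng, Cheng and Jiao obtained Nesterov's rates on Riemannian manifolds, with no dependence on curvature, by solving an implicit equation at every step. On a Hadamard manifold, their step for strongly convex problems is an explicit extrapolation plus an implicit tangent correction. The correction is at most $\lambda=\Theta(1/\sqrt{\mu L})$ times the gradient norms. We determine what corrections of size $\lambda$ can achieve, counting steps and not the cost of solving them. For geodesically convex, $L$-smooth problems on a compact set of diameter $D$, with $\lambda\ge1/L$, the best curvature-free error after $k$ steps is $\Theta(D^2/(\lambda k^{3/2}))$. For $\mu$-strongly convex problems with small $\lambda\mu$, the best step count is of order $(\lambda\mu)^{-2/3}$, up to a logarithm of the accuracy. At their correction size, $(L/\mu)^{1/2}$ therefore improves to $(L/\mu)^{1/3}$ and no further. The lower bounds hold for randomized methods that query inside the feasible set and see every solution of each implicit equation. They use a new Hadamard manifold of dimension $O(k)$.

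## 1 Introduction

This paper concerns the problem

$$\min f(x)\quad\text{such that}\ \ x\in\mathcal X\subset\mathcal M,\tag{1}$$

where $\mathcal X$ is a compact, geodesically convex subset of a Riemannian manifold, of diameter at most $D$, and $f$ is geodesically convex ($G$-convex). Zhang and Sra [2] gave global rates for Riemannian gradient descent. The accelerated methods of [3, 4] have rates that deteriorate with curvature. For first-order methods such a loss is unavoidable [5, 6, 7]. Recent lower bounds also cover Lipschitz problems tightly [8, 9] and higher-order oracles [10].

The method of Liu et al. [1] is exempt from these lower bounds because it is implicit. It first sets $x_k=\mathrm{Exp}_{y_{k-1}}(-\eta\,\mathrm{grad}f(y_{k-1}))$ with $\eta\le1/L$. It then finds $y_k\in\mathcal X$ from one of two equations. After transport and rescaling, equations (4) and (5) of [1] read

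$$\mathrm{Exp}^{-1}_{y_k}(x_k)-\lambda\,\mathrm{grad}f(y_k)=\Gamma_{y_{k-1}}^{y_k}w_{k-1},\qquad \lambda=\frac{4/\sqrt{\mu L}-1/L}{1-\sqrt{\mu/L}},\tag{2}$$

$$\mathrm{Exp}^{-1}_{y_k}(x_k)-r_k\frac{\mathrm{grad}f(y_k)}{\|\mathrm{grad}f(y_k)\|}=\Gamma_{y_{k-1}}^{y_k}w_{k-1},\qquad r_k=\frac{(\alpha-1)D}{k},\tag{3}$$

where $w_{k-1}$ is a known momentum vector and $\alpha\ge3$. If the equations are solvable, the rates are $O((1-\sqrt{\mu/L})^k)$ and $O(1/k^2)$, whatever the curvature. The numbers $\lambda$ and $r_k$ measure how far a step departs from an explicit one. How fast can a method be with this much implicitness, and how little suffices for Nesterov's rates?

### 1.1 Motivation and Challenges

In Euclidean space, (2) is a proximal step of size $\lambda$ from an extrapolated point. On unconstrained problems, $k$ such steps can reach error $O(D^2/(\lambda k^2))$ [13]. On Hadamard manifolds, the proximal point method gives $O(D^2/(\lambda k))$ with no curvature factor [11]; see [12] for its ball version. We show that the curvature-free answer lies strictly between these rates.

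The upper bound cannot use the usual estimate sequences, since moving them between tangent spaces introduces curvature. The lower bound cannot use the usual packing arguments. These exploit the exponential growth of hyperbolic balls, but that growth helps an implicit step: a unit tangent ball far from the origin is mapped onto a set containing exponentially many well-separated points. We need a manifold that branches like a tree while the branches remain distinguishable in tangent coordinates.

### 1.2 Contributions

- We define a class of methods with bounded implicit corrections. On Hadamard manifolds it contains (2) and (3), with any momentum and any choice of solution.
- We give a method in this class with error $O(D^2/(\lambda k^{3/2}))$. For strongly $G$-convex problems it needs $O((\lambda\mu)^{-2/3})$ steps per constant factor of accuracy. It requires unique geodesics in $\mathcal X$ but no curvature bound.
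- We prove matching lower bounds for $\lambda\ge1/L$ and queries in $\mathcal X$, on a Hadamard manifold that depends on the number of steps. In the strongly convex case they concern a fixed relative accuracy.

The closest upper bound we know is the Euclidean ball-oracle method of Carmon et al. [14], which builds on [15] and also has the exponent $2/3$. Our Lemma 1 extends the firm nonexpansiveness inequality for proximal maps [16], in the spirit of the error estimates for implicit Euler steps in [17]. The lower bound uses warped products [18], the classical idea of a hidden sequence revealed a little at a time [20], and the view of negative curvature as branching from [5, 6].

## 2 Notation and Preliminaries

We use the notation of [1]: $\mathrm{Exp}$ is the exponential map, $\Gamma$ is parallel transport, $d$ is the distance and $x_\star$ solves (1). Any two points of $\mathcal X$ are joined by a unique geodesic in $\mathcal X$, and it is minimizing. The function $f$ is differentiable near $\mathcal X$. It is $\mu$-strongly $G$-convex if

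$$f(y)\ge f(x)+\langle\mathrm{grad}f(x),\mathrm{Exp}_x^{-1}(y)\rangle+\tfrac\mu2d(x,y)^2\qquad(x,y\in\mathcal X),$$

and $G$-convex if this holds with $\mu=0$. It is $G$-$L$-smooth if its gradient is $L$-Lipschitz on $\mathcal X$. A Hadamard manifold is complete, simply connected and nonpositively curved. The letters $c,C$ denote positive absolute constants.

**Definition 1.** Let $\lambda,r\ge0$. A *query*, or *step*, is a pair $p\in\mathcal X$, $u\in T_p\mathcal M$. Its *window* is

$$\Big\{y\in\mathcal X:\ \|\mathrm{Exp}_p^{-1}(y)-u\|\le r+\lambda\big(\|\mathrm{grad}f(p)\|+\|\mathrm{grad}f(y)\|\big)\Big\}.\tag{4}$$

The answer is the window, together with $f$ and $\mathrm{grad}f$ at $p$ and at every point of the window. A *$(\lambda,r)$-method* knows $\mathcal M$ and $\mathcal X$, makes adaptive and possibly random queries, and outputs a point of $\mathcal X$. A *$\lambda$-method* has $r=0$.

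Thus $u$ is the explicit extrapolation, and the method may solve any equation for the correction within the window. The case $\lambda=r=0$ gives first-order methods.

**Property 1.** *On a Hadamard manifold, the window of $(y_{k-1},-w_{k-1})$ contains all solutions of (2) if $\eta\le\lambda$. It contains all solutions of (3) if $\eta\le\lambda$ and $r_k\le r$.*

*Proof.* Put $p=y_{k-1}$, $w=w_{k-1}$, and let $y$ be a solution. Transport from $p$ to $y$ sends $\mathrm{Exp}_p^{-1}(y)$ to $-\mathrm{Exp}_y^{-1}(p)$, and $\mathrm{Exp}_y^{-1}$ is 1-Lipschitz. Hence

$$\|\mathrm{Exp}_p^{-1}(y)+w\|=\|\mathrm{Exp}_y^{-1}(p)-\Gamma_p^yw\|\le d(p,x_k)+\|\mathrm{Exp}_y^{-1}(x_k)-\Gamma_p^yw\|.$$

The first term on the right is $\eta\|\mathrm{grad}f(p)\|$. The second is $\lambda\|\mathrm{grad}f(y)\|$ or $r_k$. $\square$

## 3 An Accelerated Method with Bounded Corrections

The idea is that a long proximal step is usually predictable in tangent coordinates. When the prediction fails, the gradient norm must fall.

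### 3.1 The Algorithm

Call $(x,\xi)$, with $x\in\mathcal X$ and $\xi\in T_x\mathcal M$, *admissible* if

$$\|\xi\|\le\|\mathrm{grad}f(x)\|\quad\text{and}\quad\langle\mathrm{grad}f(x)-\xi,\mathrm{Exp}_x^{-1}(y)\rangle\ge0\ \ \text{for all }y\in\mathcal X.$$

Call $y$ a *$\Lambda$-proximal point* of $x$ if $(y,\mathrm{Exp}_y^{-1}(x)/\Lambda)$ is admissible. Passing to this pair is a *move of size $\Lambda$*. A method can check this condition at every point of a window.

---

**Algorithm 1** Proximal moves with prediction and bisection

**Input:** $\lambda>0$, $D$, $x_0$, and $\mu\ge0$ with $\lambda\mu\le1$.

**Procedure** Advance$(i)$, acting on the current pair $(x,\xi)$: query $(x,-2^i\lambda\xi)$. If the window contains a $2^i\lambda$-proximal point of $x$, move to it. Otherwise the call *fails*, and runs Advance$(i-1)$ twice.

1. Query $(x_0,0)$ and move to a $\lambda$-proximal point of $x_0$.
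2. **For** stage $j=0,1,\dots$, as long as $\xi\ne0$:
   - Set $\gamma=2^{-j}D/\lambda$, $B=\min\{2^j,1/(\lambda\mu)\}$ and $m=\lfloor\frac13\log_2B\rfloor$.
   - Repeat Advance$(m)$, interrupting all calls as soon as $\|\xi\|\le\gamma/2$.

**Output:** the current $x$.

---

###  3.2 Key Lemmas

**Lemma 1** (Prediction error). *Let $f$ be $G$-convex, let $(x,\xi)$ be admissible, and let $y$ minimize $f+d(x,\cdot)^2/(2\Lambda)$ over $\mathcal X$. Then $y$ is a $\Lambda$-proximal point of $x$. If a sequence of moves of total size $\Lambda$ leads from $(x,\xi)$ to $(x',\xi')$, then*

$$\|\mathrm{Exp}_x^{-1}(y)+\Lambda\xi\|^2\le\Lambda^2\big(\|\xi\|^2-\|\xi'\|^2\big).\tag{5}$$

**Lemma 2** (One stage). *Let $B\ge1$. A stage that starts with $\|\xi\|\le\gamma$ and $f(x)-f(x_\star)\le B\lambda\gamma^2$ ends within $15B^{2/3}$ queries. It needs only windows of radius $\lambda\|\xi\|$.*

The proofs of all lemmas and theorems are in the Supplementary Materials.

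## 4 Convergence Analysis

**Theorem 1** (Upper bound). *If $f$ is $G$-convex, then after $k\ge1$ queries Algorithm 1 satisfies*

$$f(x)-f(x_\star)\le\frac{266\,D^2}{\lambda k^{3/2}}.$$

*If $f$ is $\mu$-strongly $G$-convex with $0<\lambda\mu\le1$, then for every integer $i\ge0$ it reaches error $4^{-i}\mu D^2$ within $(42+15i)(\lambda\mu)^{-2/3}$ queries.*

**Theorem 2** (Lower bound). *Let $D,L>0$ and $\lambda\ge1/L$. In each case below there are a Hadamard manifold, a compact $G$-convex set $\mathcal X$ of diameter at most $D$, and a finite family of $C^\infty$ functions with the stated property. The functions are $G$-convex and $G$-$L$-smooth on $\mathcal X$, and are minimized in its interior.*

*(a) Let $k\ge1$ and $r\le cDk^{-3/2}$. Every $(\lambda,r)$-method with $k$ queries has expected error at least $cD^2/(\lambda k^{3/2})$ on some member. The dimension is at most $Ck$.*

*(b) Let $0<\lambda\mu\le c$. The members are $\mu$-strongly $G$-convex and vary by at most $C\mu D^2$ on $\mathcal X$. Every $\lambda$-method with at most $c(\lambda\mu)^{-2/3}$ queries has expected error at least $\mu D^2/54$ on some member. The dimension is at most $C(\lambda\mu)^{-2/3}$.*

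By part (b), a curvature-free guarantee of the form $(1-\delta)^k(f(x_0)-f(x_\star))$ forces $\delta=O((\lambda\mu)^{2/3})$.

Table 1: Rates with implicit corrections of size $\lambda$.

| | Proximal point, Hadamard | Accelerated proximal point, Euclidean | Best curvature-free rate, $\lambda\ge1/L$ |
|---|---|---|---|
| Convex: error after $k$ steps | $O(D^2/(\lambda k))$ | $O(D^2/(\lambda k^2))$ | $\Theta(D^2/(\lambda k^{3/2}))$ |
| Strongly convex: steps to error $c\mu D^2$ | $O((\lambda\mu)^{-1})$ | $O((\lambda\mu)^{-1/2})$ | $\Theta((\lambda\mu)^{-2/3})$ |

## 5 A Hard Family of Problems

The hard manifold is a tree of corridors of length $A$. Each corridor ends in four doors, a constant distance apart in a transverse coordinate that is flat until that point. Steering a convex function towards one door costs $O(A^{-3})$ in its Hessian. A regularizer of that strength therefore pays for a path of length of order $A^3$, with about $A^2$ hidden doors. This is the source of the exponent $2/3$.

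### 5.1 The Manifold and the Domain

Let $A$ exceed a large absolute constant. Put $R=c_1A^3$ and $n=\lfloor R/(6A)\rfloor$, where the absolute constant $c_1$ is fixed in Section D. The *doors* $a_1,\dots,a_4\in\mathbb R^4$ are 10 times the standard basis vectors. Fix the following functions, independent of $A$.

- $\Phi$ is smooth, convex and nondecreasing, with $\Phi(w)=1$ for $w\le\frac12$ and $\Phi(w)=w$ for $w\ge2$. Put $\phi(t)=\Phi(e^t)$ and $\omega=\phi'/\phi$. Then $\phi$ is convex, $\phi\ge\max\{1,e^t\}$ and $0\le\omega\le1$.
- $\psi:\mathbb R^4\to[0,1]$ is smooth, equals 1 for $|z|\le\frac12$, and vanishes for $|z|\ge1$.
- $h(z)=c_0h_0(\min_i|z-a_i|)$. Here $h_0$ is smooth and nondecreasing, is the identity on $[0,\frac12]$, and is constant on $[1,\infty)$. The constant $c_0\in(0,1)$ is so small that $h<e^{-2}$ and, away from the doors, $\nabla^2h\succeq-2I$.

A *node* is a word $v$ over $\{1,2,3,4\}$ of length $|v|<n$. Nodes with the same length and the same last letter form a *block*, and the empty word forms its own block. Each block $b$ has a coordinate $z_b\in\mathbb R^4$, also written $z_v$ for $v\in b$. There is one more coordinate $s\in\mathbb R$. Set $t_v=s-(|v|+1)A$ and

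$$W_\emptyset=e^{s-A},\qquad W_{vi}=e^{-A}\psi(z_v-a_i)W_v .$$

At each point, at most one node of each length has $W_v>0$. Let $\mathcal M$ be this coordinate space, of dimension at most $16n$, with the metric

$$ds^2+\sum_b\phi_b^2\,|dz_b|^2,\qquad\phi_b=\Phi\Big(\sum_{v\in b}W_v\Big).\tag{6}$$

**Lemma 3.** *$\mathcal M$ is a Hadamard manifold.*

Put $P=\frac12(s^2+\sum_b|z_b|^2)$ and

$$\mathcal Y=\{|z_v|\le11\text{ and }h(z_v)W_v^2\le1\text{ for all }v\},\qquad\mathcal X=\mathcal Y\cap\{P\le2R^2\}.$$

A node is *active* at $x$ if $W_v(x)\ge e^{-3A/4}$. The active nodes at a point form a chain closed under taking prefixes.

**Lemma 4.** *Near each $x\in\mathcal Y$, every node $v$ active at $x$ has $W_v=e^{t_v}$, its block has $\phi_b=\phi(t_v)$, and all other blocks have $\phi_b=1$. The set $\mathcal X$ is compact and $G$-convex, with diameter at most $6R$.*

### 5.2 The Functions

Let $\chi$ be smooth and nondecreasing, equal to 0 on $(-\infty,-\frac12]$ and to 1 on $[-\frac14,\infty)$. Let $\Psi$ be smooth and convex, with $\Psi(\ell)=e^\ell-1$ for $\ell\le9$, and affine for $\ell\ge10$. Define

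$$\tau(t)=\int_t^\infty\phi^{-2},\qquad U(t,z)=\frac{|z|^2}{2\tau(t)},\qquad T(t,z)=\chi(t/A)^2\,\Psi\big(\log(1+U)\big).$$

For a word $\sigma$ of length $n$, with prefixes $v_j=\sigma_1\cdots\sigma_j$, set

$$f_\sigma=\sum_{j=0}^{n-1}T_j-s+\frac PR,\qquad T_j=T\big(\log W_{v_j},\,z_{v_j}-a_{\sigma_{j+1}}\big).\tag{7}$$

Each $T_j$ is smooth, being zero wherever $W_{v_j}\le e^{-A/2}$.

**Lemma 5.** *There is an absolute constant $C_0$ such that, on $\mathcal X$,*

$$\|\mathrm{grad}f_\sigma\|\le C_0,\qquad\tfrac1{8R}I\preceq\mathrm{Hess}f_\sigma\preceq C_0I.$$

*The minimizer is interior. Wherever $v_{n-1}$ is inactive in $\mathcal X$, we have $f_\sigma-\min_{\mathcal X}f_\sigma\ge R/6$.*

For a query $(p,u)$, let $S(p,u)=\{p\}\cup\{y\in\mathcal X:\|\mathrm{Exp}_p^{-1}(y)-u\|\le1\}$. The query *touches* a node if that node is active somewhere on $S(p,u)$.

**Lemma 6.** *A query touches at most 10 of the 16 grandchildren of any node.*

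## 6 Application to the Equations of Liu et al.

**Corollary 1** (Strongly $G$-convex). *Let $L/\mu$ be large and let $\lambda$ be as in (2). Algorithm 1 reaches error $\varepsilon\le\mu D^2/2$ in $O((L/\mu)^{1/3}\log(\mu D^2/\varepsilon))$ steps. On some Hadamard manifold, every $\lambda$-method needs $\Omega((L/\mu)^{1/3})$ steps to guarantee expected error below $\mu D^2/54$.*

*Proof.* Here $\lambda\ge1/L$ and $\lambda\mu=\Theta(\sqrt{\mu/L})$. Apply Theorems 1 and 2(b). $\square$

By Property 1, no retuning of the momentum in (2) and no rule for choosing its solution can attain the Euclidean count $(L/\mu)^{1/4}$ independently of curvature. The same theorems show that the smallest correction size compatible with a curvature-free count $O(\sqrt{L/\mu})$ is $\lambda=\Theta(\mu^{-1/4}L^{-3/4})$. This is smaller than the size in (2) by a factor of order $(L/\mu)^{1/4}$.

**Corollary 2** (General $G$-convex). *Consider $G$-convex, $G$-$L$-smooth functions with $\mathrm{grad}f(x_\star)=0$, and $(1/L,r)$-methods with $K\ge2$ steps. Error $O(LD^2/K^2)$ is attainable without curvature bounds if $r\ge CD(\log K/K)^{3/2}$. If $r\le cDK^{-3/2}$, the worst-case expected error is $\Omega(LD^2/K^{3/2})$.*

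*Proof.* The second claim is Theorem 2(a). For the first, we may assume $K$ is large and $r=CD(\log K/K)^{3/2}\le D$. Start from $(x_0,\mathrm{grad}f(x_0))$. Run stage $j$ with $\gamma=2^{-j}LD$ and $B=D/r$, using $r/\gamma$ in place of $\lambda$. By Lemma 2, each stage takes at most $15(D/r)^{2/3}$ windows of radius $r$. After $\lceil2\log_2K\rceil$ stages the error is at most $D\|\xi\|\le LD^2/K^2$. For large $C$, the total number of queries is at most $K$. $\square$

For comparison, every radius used by (3) during $K$ steps is at least $2D/K$.

## 7 Conclusions

With bounded implicit corrections and $\lambda\ge1/L$, curvature-free acceleration is possible, and its optimal exponent is $3/2$ instead of the Euclidean 2. As in [1], we count implicit steps and not the work inside them.

Two questions remain open. Algorithm 1 solves a proximal equation within the window, and we do not know whether equation (2) alone can reach $(L/\mu)^{1/3}$. We have also not shown that the factor $\log(1/\varepsilon)$ is necessary in the strongly convex case.

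---

# Supplementary Materials

## A Proofs of Lemmas 1 and 2 and Theorem 1

An admissible pair satisfies the convexity inequality of Section 2 with $\xi$ in place of the gradient. Consequently,

$$f(x)-f(x_\star)\le\min\{D\|\xi\|,\ \|\xi\|^2/(2\mu)\}.\tag{8}$$

Apply the same inequality at both ends of a move of size $\Lambda$ from $(x,\xi)$ to $(x',\xi')$. This gives

$$\Lambda\|\xi'\|^2\le f(x)-f(x')\le\Lambda\|\xi\|\,\|\xi'\|.\tag{9}$$

So neither $f$ nor $\|\xi\|$ increases in a move.

*Proof of Lemma 1.* Put $\zeta=\mathrm{Exp}_y^{-1}(x)/\Lambda$. Minimality and the first variation formula give $\langle\mathrm{grad}f(y)-\zeta,\mathrm{Exp}_y^{-1}(y')\rangle\ge0$ for all $y'\in\mathcal X$. Taking $y'=x$ gives $\|\zeta\|\le\|\mathrm{grad}f(y)\|$. Hence $(y,\zeta)$ is admissible.

Let the moves have sizes $\Lambda_i$ and produce vectors $\xi_i$, and put $E=\sum_i\Lambda_i\|\xi_i\|^2$. By (9), $f(x')\le f(x)-E$ and $E\ge\Lambda\|\xi'\|^2$. By Cauchy–Schwarz, $d(x,x')^2\le(\sum_i\Lambda_i\|\xi_i\|)^2\le\Lambda E$. With $v=\mathrm{Exp}_x^{-1}(y)$, we obtain

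$$f(x)+\langle\xi,v\rangle+\frac{\|v\|^2}{2\Lambda}\le f(y)+\frac{\|v\|^2}{2\Lambda}\le f(x')+\frac{d(x,x')^2}{2\Lambda}\le f(x)-\frac\Lambda2\|\xi'\|^2.$$

Completing the square gives (5). $\square$

*Proof of Lemma 2.* Apply (5) to the single move to $y$. It shows that Advance$(0)$ never fails. By induction, a completed call of Advance$(i)$ consists of moves of total size $2^i\lambda$.

If that call failed, the minimizer $y$ for $\Lambda=2^i\lambda$ was outside the window. The left side of (5) then exceeds $\lambda^2\|\xi\|^2$. So a completed failed call at level $i$ multiplies $\|\xi\|^2$ by at most $1-4^{-i}$.

Consider any moment of the stage at which $\|\xi\|>\gamma/2$.

- By (9), each completed top-level call has lowered $f$ by at least $2^m\lambda\gamma^2/4$. There are at most $4B2^{-m}\le8B^{2/3}$ such calls, and at most one more is in progress.
- Calls at the same level do not overlap. So at level $i\ge1$ at most $4^i\log4$ failed calls are complete, and at most one is in progress. The number of failures is at most $\sum_{i=1}^m2\cdot4^i\le3B^{2/3}$.

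Each failure creates at most two further calls. The total is at most $8B^{2/3}+1+6B^{2/3}\le15B^{2/3}$. $\square$

*Proof of Theorem 1.* By Lemma 1, $x_0$ has a $\lambda$-proximal point. By (9), it lies within $\lambda\|\mathrm{grad}f(x_0)\|$ of $x_0$, so line 1 succeeds. It produces $\|\xi\|\le D/\lambda$. By (8), every stage satisfies the hypothesis of Lemma 2.

Stage $j$ therefore starts within $1+15\sum_{i<j}2^{2i/3}\le26\cdot2^{2j/3}$ queries, with error at most $2^{-j}D^2/\lambda$. For $k\ge26$, take the largest $j$ with $26\cdot2^{2j/3}\le k$. Then $2^{-j}\le2(26/k)^{3/2}\le266k^{-3/2}$. For $k<26$, the bound after line 1 suffices.

Now let $\mu>0$. Stage $\lceil\log_2(1/(\lambda\mu))\rceil$ starts within $42(\lambda\mu)^{-2/3}$ queries, with $\|\xi\|\le\mu D$. Each later stage halves this bound and costs at most $15(\lambda\mu)^{-2/3}$ queries. The claim follows from (8). $\square$

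## B Proof of Lemma 3

Dots denote derivatives along geodesics. In a warped product $\mathcal N\times_W\mathbb R^4$, with metric $g_{\mathcal N}+W^2|dz|^2$, the vector $W^2\dot z$ is constant along geodesics. The base curve has acceleration $W|\dot z|^2\,\mathrm{grad}W$. Whenever $W^2\dot z$ is constant, the product rule gives, for smooth $g$,

$$\big(g(z)W\big)^{\cdot\cdot}=g\,\ddot W+W\,\nabla^2g(\dot z,\dot z).\tag{10}$$

We use the following result of [18]: if $\mathcal N$ has nonpositive curvature and $W$ is smooth, positive and convex, then $\mathcal N\times_W\mathbb R^4$ has nonpositive curvature.

Add the blocks one at a time, in order of length. On $\{W_v>0\}$, a block added before that of $v$ has warping factor 1 unless it contains a prefix of $v$. So the manifold built so far is locally a product of a flat factor with the manifold formed by $s$ and the blocks of the proper prefixes of $v$. We claim that $\mathrm{Hess}\,W_v\succeq0$ there wherever $W_v>\frac14$.

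This is clear for $W_\emptyset$. Suppose $W_{vi}>\frac14$, and write $W=W_v$ and $\psi=\psi(z_v-a_i)$. Then $W\ge\psi W>e^A/4$, so the block of $v$ has warping factor $W$. For a geodesic with base velocity $X$, (10) gives

$$(\psi W)^{\cdot\cdot}=\psi\,\mathrm{Hess}\,W(X,X)+W\Big(\psi\,\|\mathrm{grad}W\|^2|\dot z_v|^2+\nabla^2\psi(\dot z_v,\dot z_v)\Big).$$

The first term is nonnegative by induction. Since $\|\mathrm{grad}W\|\ge\partial_sW=W$, we have $\psi\|\mathrm{grad}W\|^2\ge(\psi W)^2>e^{2A}/16$. This exceeds $\|\nabla^2\psi\|$ for large $A$, which proves the claim.

Locally, each $\phi_b$ is either 1 or $\Phi(W_v)$ with $W_v>\frac14$. It is therefore convex on the manifold built before it, and $\mathcal M$ has nonpositive curvature. The metric (6) dominates the Euclidean one, so it is complete. The coordinate space is simply connected. $\square$

## C Proof of Lemma 4

**The metric near $\mathcal Y$.** The constraint $h(z_v)W_v^2\le1$ shows that, on $\mathcal Y$,

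$$W_v\ge e^{A/4}\quad\Longrightarrow\quad\min_i|z_v-a_i|\le W_v^{-2}/c_0<\tfrac12.\tag{11}$$

If $vi$ is active, then $W_v\ge e^{A/4}$ and $\psi(z_v-a_i)>0$. So the nearest door is $a_i$, and $\psi(z_v-a_i)=1$ nearby. By induction, $W_v=e^{t_v}$ nearby for every active $v$. A block with no active node has $\phi_b=1$ nearby. This proves the first claim.

The metric coefficients thus depend locally on $s$ alone. Put $\omega_b=\partial_s\phi_b/\phi_b$ and $\nu_b=\phi_b\dot z_b$. Near $\mathcal Y$, a geodesic has squared speed $\dot s^2+\sum_b|\nu_b|^2$ and satisfies

$$\ddot s=\sum_b\omega_b|\nu_b|^2,\qquad\phi_b^2\,\dot z_b=\text{const}.\tag{12}$$

**Convexity of $\mathcal Y$.** Take a small ball around $x\in\mathcal Y$, and a geodesic in it with endpoints in $\mathcal Y$. By (12), each $z_b$ moves monotonically along a line, so $|z_b|\le11$ is preserved. For nodes inactive at $x$, the constraint $hW_v^2\le1$ holds on the whole ball.

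For an active node $v\in b$, put $W=e^{t_v}$ and $F=h(z_v)W-1/W$. Where $F>0$, the point $z_v$ is not a door and $W>e$. Hence $\phi_b=W$ and $\ddot s\ge|\nu_b|^2$. By (10),

$$\ddot F\ge hW(\dot s^2+\ddot s)-\frac{2|\nu_b|^2}{W}-\frac{\dot s^2-\ddot s}{W}=F(\dot s^2+\ddot s)+\frac{2(\ddot s-|\nu_b|^2)}{W}\ge0.$$

Since $F\le0$ at the endpoints, $F\le0$ throughout. So $\mathcal Y$ is locally convex.

It is also connected: decreasing $s$ preserves $\mathcal Y$, and its part with $s\le0$ is a product of a half-line and balls. A closed, connected, locally convex subset of a Hadamard manifold is convex [19].

**The function $P$.** By (12),

$$\ddot P=\dot s^2+s\ddot s+\sum_b\Big(\frac{|\nu_b|^2}{\phi_b^2}-\frac{2\omega_b\dot s\langle z_b,\nu_b\rangle}{\phi_b}\Big).$$

Blocks with $\omega_b>0$ belong to active nodes with $t_v\ge-1$, and these values are spaced by $A$. Hence $\sum_b\omega_b\phi_b^{-2}\le2$. Using $|z_b|\le11$ and $22xy\le x^2/4+484y^2$, the mixed terms total at most $\dot s^2/2+484\ddot s$ in absolute value.

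Either all $\omega_b$ vanish, or $s\ge A-1\ge485$. Also, each block has $\omega_b=1$ or $\phi_b\le2$. At unit speed on $\mathcal Y$, we conclude that

$$\tfrac14\le\tfrac12\dot s^2+\sum_b(\omega_b+\phi_b^{-2})|\nu_b|^2\le\ddot P\le|s|+485.\tag{13}$$

So $\mathcal X$ is convex, and it is closed and bounded in coordinates. Any of its points can be joined to the origin by first moving $s$ to 0 and then moving in the flat slice $\{s=0\}$. This path has length at most $2\sqrt P\le3R$. $\square$

## D Proof of Lemma 5

**Step 1: one corridor.** Let $\mathcal H$ denote the second derivative along geodesics of the model metric $dt^2+\phi(t)^2|dz|^2$, and put $\nu=\phi\dot z$. Thus $\mathcal Ht=\omega|\nu|^2$. We claim that the following hold for $|z|\le21$.

- (a) $T\ge0$ and $\partial_tT\ge0$. The gradient and Hessian of $T$ in the model are bounded by $C$.
- (b) $\mathcal HT\ge\omega|\nu|^2-C_1A^{-3}\dot t^2\,\mathbf 1\{-A/2\le t\le-A/4\}$, for an absolute constant $C_1>0$.
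- (c) If $t\ge1$ and $|z|\ge1$, then $\partial_tT\ge1$ and $T\ge2t$.
- (d) If $t\ge A/4$ and $|z|\le e^{-2t}/c_0$, then the gradient of $T$ has norm at most $Ce^{-t}$, and $\mathcal HT\le2|\nu|^2+Ce^{-t}(\dot t^2+|\nu|^2)$.

The signs in (a) are immediate. Differentiate $U$ twice, using $\tau'=-\phi^{-2}$ and the constancy of $\phi^2\dot z$. This gives

$$\mathcal HU=(1+\partial_tU)\,\omega|\nu|^2+\Big(\frac1{\phi^2\tau}-\omega\Big)\Big|\nu+\frac{\dot t\,z}{\phi\tau}\Big|^2.\tag{14}$$

Convexity of $\phi$ gives $\phi'(t)\tau(t)\le\int_t^\infty\phi'\phi^{-2}=1/\phi(t)$. So the last coefficient in (14) is nonnegative. For $t\le1$ we have $\tau\ge e^{-2}/2$ and $U\le441e^2<e^9-1$, hence $T=\chi(t/A)^2U$.

*Range $t\le-A/4$.* The model is flat here. We have $T=\frac12\theta(t)^2|z|^2$ with $\theta=\chi(t/A)\tau^{-1/2}$, and

$$\mathcal HT=|\theta\dot z+2\theta'\dot t\,z|^2+(\theta\theta''-3\theta'^2)|z|^2\dot t^2.$$

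The function $\theta$ vanishes for $t\le-A/2$. On $[-A/2,-A/4]$, $\tau$ is affine with slope $-1$ and $\tau\ge A/4-1$. Hence $|\theta^{(i)}|\le CA^{-1/2-i}$ for $i\le2$. This gives (a) and (b).

*Range $-A/4\le t\le1$.* Here $T=U$, and $\phi$ and $1/\tau$ are bounded. So (a) and (b) follow from (14).

*Range $t\ge1$.* Here $\phi=e^t$, $U=e^{2t}|z|^2$ and $T=\Psi(\ell)$, where $\ell=\log(1+U)$. Put $F=e^{\ell-t}=e^{-t}+e^t|z|^2$. By (10) and direct differentiation,

$$\mathcal HF=F\,(\dot t^2+|\nu|^2),\qquad\frac{\dot F}F=\frac{(U-1)\dot t+2\langle e^tz,\nu\rangle}{1+U}.$$

Thus $\ell-t$ has unit gradient, and its Hessian lies between $0$ and $I$. It follows that $|\nu|^2\le\mathcal H\ell\le2(\dot t^2+|\nu|^2)$. Since $1\le\Psi'\le C$ and $0\le\Psi''\le C$ on $[0,\infty)$, we obtain (a) and (b).

Claim (c) follows from $\Psi(\ell)\ge\ell$ and $\partial_t\ell=2U/(1+U)$. In (d) we have $|e^tz|\le e^{-t}/c_0\le1$, so $T=U$. The claim follows from $\dot U=2U\dot t+2\langle e^tz,\nu\rangle$ and from (14), which now reads $\mathcal HU=(1+2U)|\nu|^2+|\nu+2\dot t\,e^tz|^2$.

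Fix $c_1=1/(8C_1)$, so that $C_1A^{-3}=1/(8R)$.

**Step 2: strong convexity.** Let $x\in\mathcal X$ and take a unit-speed geodesic through it. If no node is active, then all $T_i$ vanish nearby and $\ddot s=0$, so (13) suffices.

Otherwise, let $v_0,\dots,v_j$ be the active prefixes of $\sigma$. Write $\omega_i,\nu_i$ for the quantities of their blocks. The terms $T_i$ with $i>j$ vanish nearby. For $i\le j$, (12) gives

$$\ddot T_i=\mathcal HT_i+\partial_tT_i\,\big(\ddot s-\omega_i|\nu_i|^2\big),\tag{15}$$

and the last term is nonnegative. At most one $t_{v_i}$ lies in $[-A/2,-A/4]$. There are two cases.

- If $v_j$ is the last active node, then $\sum_{i\le j}\omega_i|\nu_i|^2=\ddot s$.
- Otherwise a child $v_jl$ with $l\ne\sigma_{j+1}$ is active. Then $z_{v_j}$ is near a wrong door, so $\partial_tT_j\ge1$ by (c). Hence $\omega_j|\nu_j|^2+\partial_tT_j(\ddot s-\omega_j|\nu_j|^2)\ge\ddot s$.

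In both cases, (b) gives $\sum_i\ddot T_i-\ddot s\ge-1/(8R)$. With (13), we get $\ddot f_\sigma\ge1/(8R)$.

**Step 3: upper bounds.** For $i<j$, (11) shows that (d) applies to $T_i$. Moreover $\sum_{i<j}e^{-t_{v_i}}\le1$. Using (a) for $T_j$, we obtain $\sum_i\|\mathrm{grad}\,T_i\|\le C$ and $\sum_i\mathcal HT_i\le C$.

On $\mathcal X$ we also have $0\le\ddot s\le1$, $|s|\le2R$ and $\|\mathrm{grad}P\|\le\sqrt{2P}\le2R$. The bounds by $C_0$ follow from (13) and (15).

**Step 4: the minimizer is interior.** For $0\le s\le R$, put $q_j=\chi(t_{v_j}/A)^2/\tau(t_{v_j})$. Let $x(s)$ be the point with first coordinate $s$, with

$$z_{v_j}=\frac{q_j}{q_j+1/R}\,a_{\sigma_{j+1}},$$

and with all other blocks zero. Only prefixes of $\sigma$ have $W_v>0$ there, and $W_v\le e^{t_v}$. If $t_{v_j}\ge1$, then $|z_{v_j}-a_{\sigma_{j+1}}|\le5e^{-2t_{v_j}}/R$. Since also $h<e^{-2}$, all inequalities defining $\mathcal X$ are strict at $x(s)$.

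Near $x(s)$ we have $T_j=\frac12q_j|z_{v_j}-a_{\sigma_{j+1}}|^2$, so every $z$-derivative of $f_\sigma$ vanishes at $x(s)$. The remaining derivative is $\sum_j\partial_tT_j-1+s/R$. It equals $-1$ at $s=0$ and is nonnegative at $s=R$. Some $x(s)$ is therefore a critical point, and hence the minimizer.

**Step 5: the gap.** Consider the point with $s=R$, $z_{v_j}=a_{\sigma_{j+1}}$ for all $j$, and other blocks zero. It lies in $\mathcal X$, and there $f_\sigma=-R/2+50n/R\le-R/3$.

Suppose $v_{n-1}$ is inactive at $x\in\mathcal X$. It suffices to show $f_\sigma(x)\ge-nA$, because $nA\le R/6$. If no node is active, then $f_\sigma\ge-s>-A/4$. Otherwise, let $v_j$ be the last active prefix, so $j\le n-2$.

- If $t_{v_j}<A/4$, then $f_\sigma\ge-s\ge-nA$.
- If $t_{v_j}\ge A/4$, then by (11) $z_{v_j}$ is within $\frac12$ of a door $a_l$, and $v_jl$ is active. So $l\ne\sigma_{j+1}$. By (c), $f_\sigma\ge2t_{v_j}-s\ge-(j+1)A\ge-nA$. $\square$

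## E Proofs of Lemma 6 and Theorem 2

*Proof of Lemma 6.* Let $v\in b$ be a node with $\phi_b(p)=1$. No child of $v$ is active at $p$, since that would force $W_v(p)\ge e^{A/4}$. We show that at most two children of $v$ are touched.

Let $y\in\mathcal X$ satisfy $\|\mathrm{Exp}_p^{-1}(y)-u\|\le1$. Let $w_b$ and $u_b$ be the $z_b$-components of $\mathrm{Exp}_p^{-1}(y)$ and $u$, so $|w_b-u_b|\le1$. The geodesic from $p$ to $y$ stays in $\mathcal X$. By (12), $\phi_b^2\dot z_b=w_b$ along it. Hence

$$z_b(y)=z_b(p)+\vartheta w_b,\qquad\vartheta=\int_0^1\phi_b^{-2}\in(0,1].$$

So $z_b(y)$ lies within 1 of the segment from $z_b(p)$ to $z_b(p)+u_b$. If $vi$ is active at $y$, then $a_i$ lies within 2 of this segment. Any three doors form an equilateral triangle of width $5\sqrt6>4$. So at most two doors are that close to one segment.

At each length, at most one block has $\phi_b(p)>1$. The four children of a node lie in distinct blocks, so the bound above applies to at least three of them. At most $3\cdot2+4=10$ grandchildren are touched. $\square$

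*Proof of Theorem 2.* We first work at the scale of Section 5, and answer each query with $f_\sigma$ and its gradient on all of $S(p,u)$. Fix the method's random seed and draw $\sigma$ uniformly. Treat the output as the base point of one further query.

We maintain a revealed prefix $v_m$, initially empty. After each query, reveal letters one at a time until $v_m$ is untouched or $m=n$. If $v_m$ is untouched, every $T_j$ with $j\ge m$ vanishes near $S(p,u)$. The other terms depend only on the revealed letters. So the answer is determined by the revealed prefix, and the unrevealed letters remain independent and uniform.

By Lemma 6, a query reveals more than $2i$ letters with probability at most $(5/8)^i$. It therefore reveals at most $16/3<6$ letters in expectation. If $k+1\le n/12$, Markov's inequality shows that $m<n$ at the end with probability at least $\frac12$. In that event $v_{n-1}$ is inactive at the output.

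By Lemma 5, the expected error is at least $R/12$. Averaging over the seed gives one $\sigma$ with this expected error. Since $n=\Theta(R^{2/3})$, there are absolute constants $R_0,c_2$ for which the conclusion holds whenever $R\ge R_0$ and $k\le c_2R^{2/3}$.

Now multiply all distances by $\rho=D/(6R)$ and all functions by $\rho^2/(4C_0\lambda)$. By Lemmas 4 and 5, the diameter is at most $D$, gradient norms are at most $\rho/(4\lambda)$, and

$$\frac1{32C_0\lambda R}I\preceq\mathrm{Hess}f\preceq\frac1{4\lambda}I\preceq LI.$$

If $r\le\rho/2$, the radius in (4) is at most $\rho$. Every window is then contained in the rescaled $S(p,u)$ and is determined by the information given there. So the expected error of a $(\lambda,r)$-method is at least

$$\frac{\rho^2}{4C_0\lambda}\cdot\frac R{12}=\frac{D^2}{1728\,C_0\lambda R}.$$

For (a), take $R=\max\{R_0,(k/c_2)^{3/2}\}$. The hypothesis on $r$ gives $r\le\rho/2$ for small $c$.

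For (b), take $R=1/(32C_0\lambda\mu)$, which is at least $R_0$ when $\lambda\mu\le c$. The functions are then $\mu$-strongly $G$-convex, and the error bound equals $\mu D^2/54$. They vary by at most $D\rho/(4\lambda)\le C\mu D^2$ on $\mathcal X$.

In both cases the dimension is at most $16n=O(R^{2/3})$, which gives the stated bounds. $\square$
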